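\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
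\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}

\title{A Symmetry Criterion for Quantum Control at the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for a quantum system to be controllable by switching its boundary conditions. Let $\CC$ be a family of self-adjoint extensions of a densely defined symmetric operator. We assume either that $\CC$ has non-empty interior, or that it is infinite, the deficiency indices are finite and the spectrum omits arbitrarily long intervals, as it does for semibounded operators. Then the flows of $\CC$ generate a strongly dense subgroup of the unitary group if and only if they have no common Wigner symmetry. For Hamiltonians with pure point spectrum this characterises simultaneous approximate controllability, with no non-resonance hypothesis. In particular, an infinite family of boundary conditions for the Laplacian on a compact metric graph is approximately controllable exactly when it has no non-trivial invariant subspace.
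\end{abstract}

\section{Introduction}

A confined quantum system can be manipulated without applying any field in its interior, because its Hamiltonian is not determined until boundary conditions are chosen. Quantum control at the boundary uses this choice as the control: one fixes a symmetric operator $S$ and lets the Hamiltonian vary in a set $\CC$ of self-adjoint extensions of $S$. Balmaseda and P\'erez-Pardo \cite{BP}, developing an idea that goes back to Ibort, posed the controllability problem in these terms and studied it for the Laplacian on an interval with quasi-periodic boundary conditions. The general question behind their work is which pairs $(S,\CC)$ are controllable. As they point out, there is no general criterion to appeal to in infinite dimensions.

Most available results are sufficient conditions. For bilinear systems with discrete spectrum they require enough transitions whose frequencies can be addressed separately \cite{CMSB,BCCS,BCS,Keyl}. Building on results of this kind, Balmaseda, Lonigro and P\'erez-Pardo proved approximate controllability for quasi-$\delta$ conditions on graph-like manifolds \cite{BLP1}, and for perturbations with a fixed form domain and a non-resonant connectedness chain \cite{BLP2}. The closest result to ours is a recent theorem of Lonigro \cite{Lon}. It states that, for a drift with pure point spectrum and controls given by bounded rank-one projections, approximate controllability is equivalent to the absence of invariant subspaces. A change of boundary conditions is never a bounded perturbation. It may alter the form domain, and already for the quasi-periodic phase it has rank two.

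In this article we answer the question in two general situations:
\begin{enumerate}[nosep]
\item[(O)] $\CC$ has non-empty interior in the space of self-adjoint extensions. Here $S$ is arbitrary, its deficiency indices may be infinite, and $\CC$ may be the set of all extensions.
\item[(F)] $\CC$ is any infinite set, $S$ has finite deficiency indices, and the spectrum of some self-adjoint extension omits arbitrarily long intervals. The last condition holds for every semibounded $S$.
\end{enumerate}
In both cases the flows $e^{-itH}$, $H\in\CC$, generate a strongly dense subgroup of the unitary group if and only if no non-trivial Wigner transformation of the space of pure states commutes with all of them (Theorem~\ref{thm:main}). This holds for every spectral type. When the members of $\CC$ have pure point spectrum the evolution need not be run backwards, and the same condition characterises the approximate control of any finite number of states at once (Corollary~\ref{cor:main}). For semibounded operators the condition reduces to the absence of invariant subspaces. In case (O) the only further obstruction is periodicity of the spectral measures seen from the boundary. For instance, the full family of boundary conditions controls the Dirac operator on an interval if and only if the mass is non-zero.

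Absence of symmetry does not imply controllability for general quantum systems, even in finite dimensions \cite{ZS}. The driven harmonic oscillator is semibounded, has compact resolvent and has no symmetry, yet it is not approximately controllable \cite{MR}. Some hypothesis is needed for boundary controls too: Example~\ref{ex:sharp} shows that the spectral condition in (F) cannot be dropped.

The proof does not address individual transitions. We first show that small changes of the boundary condition produce effective Hamiltonians that move the energy by a bounded amount. We then extract a non-zero compact operator from their commutators. Finally we prove that, in the absence of symmetry, one compact generator forces the group to be the whole unitary group.

Section~\ref{sec:control} contains the notions of controllability and symmetry. In Section~\ref{sec:extensions} we describe the extensions near a given one and identify the periodic obstruction. The effective Hamiltonians are constructed in Section~\ref{sec:dynamics} and the compact generators in Section~\ref{sec:compact}. Section~\ref{sec:main} proves the criterion and Section~\ref{sec:examples} applies it.

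\section{Controllability and Symmetries}\label{sec:control}

Let $\HH$ be a complex separable Hilbert space, with scalar product antilinear in the first argument. We write $\Phi\Psi^\dagger$ for the operator $\scalar{\Psi}{\cdot}\Phi$. The unitary group $\U(\HH)$ carries the strong topology, which makes it a topological group. Throughout, $S$ is a closed, densely defined, symmetric operator with equal and non-zero deficiency indices. In particular $\dim\HH=\infty$. The set $\Ext(S)$ of its self-adjoint extensions carries the topology of norm resolvent convergence.

Controls will be piecewise constant in time, so the evolution always exists.

\begin{definition}
A \textbf{boundary control system} is a non-empty set $\CC\subset\Ext(S)$. Its \textbf{propagators} are the operators
\[
e^{-it_kH_k}\cdots e^{-it_1H_1},\qquad H_j\in\CC,\quad t_j\geq0 .
\]
Its \textbf{dynamical group} $G=G(\CC)$ is the smallest closed subgroup of $\U(\HH)$ containing them. The system is \textbf{irreducible} if $\{0\}$ and $\HH$ are the only closed subspaces invariant under $G$.
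\end{definition}

\begin{definition}
The system is \textbf{approximately controllable} if for all unit vectors $\Psi_0,\Psi_1$ and every $\varepsilon>0$ some propagator $U$ satisfies $|\scalar{\Psi_1}{U\Psi_0}|>1-\varepsilon$. It is \textbf{simultaneously approximately controllable} if the propagators are dense in $\U(\HH)$.
\end{definition}

The first notion is the one used in \cite{BP}. The second is stronger: it says that any finite orthonormal family can be steered, with a single control, close to any other of the same size. Its link with $G$ is the usual recurrence argument, cf.\ \cite{Keyl,Lon}.

\begin{lemma}\label{lem:recurrence}
If every $H\in\CC$ has an orthonormal basis of eigenvectors, the propagators are dense in $G$.
\end{lemma}
\begin{proof}
By simultaneous Diophantine approximation there are $s_k\to\infty$ with $e^{-is_kH}\to I$ strongly. Hence $e^{itH}=\lim_k e^{-i(s_k-t)H}$ is a limit of propagators for every $t\geq 0$.
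\end{proof}

\begin{definition}
A \textbf{symmetry} of $\CC$ is a unitary or antiunitary operator $V$, not a multiple of $I$, such that for each $H\in\CC$ there is $a\in\R$ with
\begin{equation}\label{eq:symmetry}
VHV^{-1}=a\pm H .
\end{equation}
The sign is $+$ if $V$ is unitary and $-$ if it is antiunitary.
\end{definition}

Equation~\eqref{eq:symmetry} says that $Ve^{-itH}V^{-1}=e^{\mp ita}e^{-itH}$, that is, $V$ commutes with the flow of $H$ on the projective space $\mathcal P(\HH)$. The constant $a$ does not depend on $H$, because
\[
a\scalar{\Phi}{V\Psi}=\scalar{\Phi}{VS\Psi}\mp\scalar{S\Phi}{V\Psi},\qquad\Phi,\Psi\in\dom S .
\]
A unitary symmetry with $a=0$ exists if and only if the system is not irreducible. A unitary symmetry with $a\neq0$ will be called a \textbf{clock}, since its expectation value rotates at a fixed rate whatever the control. A clock makes the spectrum of each $H\in\CC$ periodic, and an antiunitary symmetry makes it invariant under a reflection. As these operators are unbounded, neither kind can occur if a member of $\CC$ is semibounded.

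\begin{proposition}\label{prop:necessary}
If $\CC$ has a symmetry $V$, then $G\neq\U(\HH)$. If $V$ is unitary, $\CC$ is not approximately controllable.
\end{proposition}
\begin{proof}
The unitary operators $g$ such that $VgV^{-1}$ is a multiple of $g$ form a closed group containing $G$. If it contained every reflection $I-2\Psi\Psi^\dagger$, then $V$ would fix every ray and would be a multiple of $I$.

If $V$ is unitary, the continuous function $|\scalar{\Psi}{V\Psi}|$ on $\mathcal P(\HH)$ is preserved by all propagators. It is not constant, since its supremum is $1$ and it is smaller than $1$ at every state that is not an eigenstate of $V$.
\end{proof}

\section{Self-adjoint Extensions and Boundary Measures}\label{sec:extensions}

Fix $H\in\Ext(S)$, with spectral measure $E$. Let $\NN=\ker(S^*-i)=\ran(S+i)^\perp$ and let $P_\NN$ be the orthogonal projection onto it. The role of a boundary value is played by
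\[
\Gamma=P_\NN(H+i):\dom H\to\NN .
\]
One has
\begin{equation}\label{eq:domains}
\ker\Gamma=\dom S,\qquad \dom S^*=\dom H+\NN,\qquad \NN\cap\dom H=\{0\}.
\end{equation}
The operator $S$ is \textbf{simple} if it has no non-zero reducing subspace on which it is self-adjoint. Equivalently, $\NN$ is cyclic for $H$. If $S$ is not simple, such a subspace reduces every extension, and no $\CC$ is irreducible. If $H$ has pure point spectrum, $S$ is simple exactly when no eigenvector of $H$ lies in $\dom S$.

Let $\kappa(H')=(H'-i)(H'+i)^{-1}$ be the Cayley transform. By von Neumann's theorem \cite[\S X.1]{RS}, the map $H'\mapsto\kappa(H)^{-1}\kappa(H')$ is a homeomorphism of $\Ext(S)$ onto the set of unitary operators equal to $I$ on $\NN^\perp$, with the norm topology. For a bounded self-adjoint operator $B$ on $\NN$, extended by zero, define $H_B\in\Ext(S)$ by
\[
\kappa(H_B)=\kappa(H)(I+iB)(I-iB)^{-1}.
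\]
These extensions form a neighbourhood of $H$. Put $L=H(H+i)^{-1}$ and let $\Psi\in\dom H$. Applying $(H_B+i)^{-1}=\frac1{2i}(I-\kappa(H_B))$ and $H_B(H_B+i)^{-1}=\frac12(I+\kappa(H_B))$ to the vector $(I-iB)(H+i)\Psi$, we find that
\begin{equation}\label{eq:HB}
\Psi-LB\Gamma\Psi\in\dom H_B,\qquad H_B(\Psi-LB\Gamma\Psi)=H\Psi+(H+i)^{-1}B\Gamma\Psi .
\end{equation}

\begin{definition}
The \textbf{boundary measures} of $H$ are
\[
\dd\mu_\eta(x)=(1+x^2)\,\dd\scalar{\eta}{E(x)\eta},\qquad\eta\in\NN .
\]
\end{definition}

For $\eta\neq0$ it follows from \eqref{eq:domains} that
\begin{equation}\label{eq:growth}
\int\frac{\dd\mu_\eta(x)}{1+x^2}<\infty,\qquad \mu_\eta(\R)=\infty .
\end{equation}
We use the convention $\hat f(x)=\int e^{itx}f(t)\,\dd t$, so that $\hat\mu_\eta$ is a tempered distribution whose support is symmetric about the origin.

\begin{lemma}\label{lem:period}
If the boundary measures have no common period $a>0$, there is $\eta\in\NN$ such that $\supp\hat\mu_\eta$ generates a dense subgroup of $\R$.
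\end{lemma}
\begin{proof}
Given an open interval with rational end points, the vectors $\eta$ such that $\hat\mu_\eta$ vanishes on it form the common zero set of a family of bounded quadratic forms. This set is closed, and it is either $\NN$ or nowhere dense. By Baire's theorem some $\eta_0$ lies outside all the nowhere dense ones. Then $\supp\hat\mu_\eta\subset\supp\hat\mu_{\eta_0}$ for every $\eta$.

Suppose that $\supp\hat\mu_{\eta_0}$ does not generate a dense subgroup. Then all these supports lie in $(2\pi/a)\Z$ for some $a>0$. Take a Schwartz function $g\geq0$ with $g(0)>0$ and $\hat g$ supported close to $0$. The function $g*\mu_\eta$ is a non-negative polynomial. By \eqref{eq:growth} it is integrable against $(1+x^2)^{-1}$, so it is constant. Therefore $\sup_x\mu_\eta([x,x+1])<\infty$. Now, for any $g$ with $\hat g\in C_c^\infty(\R)$, the function $g*\mu_\eta$ is a bounded exponential polynomial with frequencies in $(2\pi/a)\Z$, and so it has period $a$. Hence every $\mu_\eta$ has period $a$.
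\end{proof}

\begin{proposition}\label{prop:clock}
If $S$ is simple and the boundary measures of $H$ have a common period $a>0$, there is a unitary $V$ with $VSV^{-1}=S+a$ that is a clock for the whole of $\Ext(S)$.
\end{proposition}
\begin{proof}
Let $\mu_{\eta',\eta}$ be the complex measures obtained by polarisation, which also have period $a$. For a Borel function $g$ with $(x-i)g(x)$ bounded, put $w(g,\eta)=(H-i)g(H)\eta$. Then
\[
\scalar{w(g',\eta')}{w(g,\eta)}=\int\overline{g'}g\,\dd\mu_{\eta',\eta},\qquad
\scalar{\eta'}{\Gamma w(g,\eta)}=\int g\,\dd\mu_{\eta',\eta},
\]
the second formula holding if $(1+x^2)g(x)$ is bounded. Since $\NN$ is cyclic, the vectors $w(g,\eta)$ with $g$ compactly supported span a core of $H$. By the first formula, $Vw(g,\eta)=w(g(\cdot+a),\eta)$ defines a unitary operator, and $VHV^{-1}=H+a$. By the second, $\Gamma V=\Gamma$ on that core and hence on $\dom H$. Thus $V\dom S=\dom S$, which gives $VSV^{-1}=S+a$ and $VS^*V^{-1}=S^*+a$.

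For $\eta\in\NN$ we have $\eta=w(g,\eta)$ with $g(x)=(x-i)^{-1}$. Hence $V\eta-\eta\in\dom H$, and
\[
\scalar{\eta'}{\Gamma(V\eta-\eta)}=\int\big(g(x+a)-g(x)\big)\dd\mu_{\eta',\eta}
=\lim_{R\to\infty}\Big(\int_{[R,R+a)}-\int_{[-R,-R+a)}\Big)g\,\dd\mu_{\eta',\eta}=0 .
\]
By \eqref{eq:domains}, $V-I$ maps $\dom S^*$ into $\dom S$, and so does $V^{-1}-I=-V^{-1}(V-I)$. Every $H'\in\Ext(S)$ is the restriction of $S^*$ to a domain containing $\dom S$. That domain is therefore invariant under $V^{\pm1}$, and $VH'V^{-1}=H'+a$.
\end{proof}

\section{Effective Dynamics in Boundary Control Systems}\label{sec:dynamics}

\begin{definition}
A non-zero self-adjoint operator $B$ of finite rank on $\NN$ is a \textbf{control direction} of $\CC$ at $H$ if there are $H_{B_k}\in\CC$ and positive numbers $\varepsilon_k\to0$ with $B_k/\varepsilon_k\to B$ in norm.
\end{definition}

In this section and the next we fix a control direction. The operator $H$ need not belong to $\CC$. However, $e^{itH_{B_k}}\to e^{itH}$ strongly, and so $e^{itH}\in G$ for all $t$. Put
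\[
W=\ran B,\quad \gamma=P_W\Gamma,\quad \gamma_t=\gamma e^{-itH},\quad E_r=E([-r,r]),\quad \DD=\bigcup_{r>0}E_r\HH .
\]

It is convenient to describe operators on $\DD$ by kernels in the energy variable. For bounded Borel sets $\Delta$ let
\[
\mu(\Delta)=P_W(1+H^2)E(\Delta)|_W,\qquad m(\Delta)=\tr\mu(\Delta),\qquad \nu_\Psi(\Delta)=\gamma E(\Delta)\Psi .
\]
Since $\norm{\nu_\Psi(\Delta)}^2\leq m(\Delta)\norm{E(\Delta)\Psi}^2$, we can write $\dd\nu_\Psi=\tilde\Psi\,\dd m$, where $\Psi\mapsto\tilde\Psi$ is a contraction from $\HH$ to $L^2(m;W)$. A \textbf{kernel} is a locally bounded Borel function $F:\R^2\to\operatorname{End}W$ that vanishes for $|x-y|>b$, for some $b$. It defines an operator $\Op(F):\DD\to\DD$, mapping $E_r\HH$ into $E_{r+b}\HH$, by
\[
\scalar{\Phi}{\Op(F)\Psi}=\iint\scalar{\tilde\Phi(x)}{F(x,y)\tilde\Psi(y)}\,\dd m(x)\,\dd m(y).
\]
In Hilbert--Schmidt norms,
\begin{equation}\label{eq:HS}
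\norm{E(\Delta)\Op(F)E(\Delta')}_2\leq\sqrt{m(\Delta)m(\Delta')}\,\sup_{\Delta\times\Delta'}\norm{F}_2 .
\end{equation}
Taking $\Phi=(H-i)E(\Delta)\eta$ with $\eta\in W$ gives $\dd\nu_{\Op(F)\Psi}(x)=\dd\mu(x)\int F(x,y)\,\dd\nu_\Psi(y)$. Therefore
\begin{equation}\label{eq:product}
\Op(F_1)\Op(F_2)=\Op\Big(\int F_1(x,z)\,\dd\mu(z)\,F_2(z,y)\Big).
\end{equation}

Let $\mathcal S_0$ be the space of Schwartz functions $f$ with $\hat f\in C_c^\infty(\R)$. The effective Hamiltonians are the operators $K_f=\Op(\hat f(x-y)B)$, $f\in\mathcal S_0$. Equivalently,
\begin{equation}\label{eq:Kf}
\scalar{\Phi}{K_f\Psi}=\int f(t)\scalar{\gamma_t\Phi}{B\gamma_t\Psi}\,\dd t .
\end{equation}
We denote by $\mathfrak l$ the real Lie algebra of operators on $\DD$ generated by the $iK_f$ with $f$ real. It is invariant under conjugation by $e^{itH}$. To relate it to $G$ we use the following form of the Trotter--Chernoff theorem.

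\begin{theorem}[{\cite[Ch.~1, Thm.~6.5]{EK}}]\label{thm:chernoff}
Let $K$ be self-adjoint, let $g_k$ be unitary and let $0<\varepsilon_k\to0$. If $\varepsilon_k^{-1}(g_k-I)\Psi\to iK\Psi$ for all $\Psi$ in a core of $K$, then $g_k^{\lfloor t/\varepsilon_k\rfloor}\to e^{itK}$ strongly for every $t\geq0$.
\end{theorem}

\begin{definition}
A linear map $X:\DD\to\HH$ is \textbf{tangent} to $G$ if for all $\Psi_1,\dots,\Psi_n\in\DD$ and $\delta>0$ there are $g\in G$ and $\varepsilon\in(0,\delta)$ with $\norm{\varepsilon^{-1}(g-I)\Psi_j-X\Psi_j}<\delta$ for all $j$.
\end{definition}

The set of tangent maps is stable under positive multiples and is closed for pointwise convergence on $\DD$. If $iK$ is tangent and $K$ is essentially self-adjoint on $\DD$, then $e^{it\overline K}\in G$ for all $t$. Indeed, the graph of $K$ is separable, so a diagonal argument provides a sequence to which Theorem~\ref{thm:chernoff} applies.

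\begin{lemma}\label{lem:Kf}
For real $f\in\mathcal S_0$, the map $iK_f$ is tangent to $G$ and $K_f$ is essentially self-adjoint on $\DD$.
\end{lemma}
\begin{proof}
Write $H_k=H_{B_k}$ and $g_k(t)=e^{itH_k}e^{-itH}\in G$. For $\Psi\in\DD$ put $y_k(s)=B_k\Gamma e^{-isH}\Psi$ and $\Phi_k(s)=e^{-isH}\Psi-Ly_k(s)$. By \eqref{eq:HB}, $\Phi_k(s)\in\dom H_k$ and
\[
\Phi_k'+iH_k\Phi_k=i(H+i)^{-1}y_k-Ly_k' .
\]
Integrate the derivative of $e^{isH_k}\Phi_k(s)$ from $0$ to $t$, divide by $\varepsilon_k$ and let $k\to\infty$. With $y(s)=B\gamma_s\Psi$ we obtain, in norm,
\[
\frac{g_k(t)-I}{\varepsilon_k}\Psi\longrightarrow X_t\Psi:=\Big[e^{isH}Ly(s)\Big]_{s=0}^{s=t}+\int_0^te^{isH}\big(i(H+i)^{-1}y(s)-Ly'(s)\big)\dd s .
\]
The function $t\mapsto X_t\Psi$ is continuous and grows at most linearly. Pairing with $\Phi\in\DD$, integrating by parts and using $HL+(H+i)^{-1}=H-i$ gives
\[
\scalar{\Phi}{X_t\Psi}=i\int_0^t\scalar{\gamma_s\Phi}{B\gamma_s\Psi}\,\dd s .
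\]
Since $g_k(t)\to I$ strongly, products of the operators $g_k(t)^{\pm1}$ show that every integer combination of the $X_t$ is tangent. The same follows for rational and then for real combinations. By \eqref{eq:Kf}, $iK_f\Psi=-\int f'(t)X_t\Psi\,\dd t$, and this is a pointwise limit of such combinations.

The second statement is Carleman's argument for Jacobi matrices. Let $\supp\hat f\subset[-b,b]$, let $\Delta_j=\{jb\leq|x|<(j+1)b\}$, and put $Q_j=E(\Delta_j)$ and $P_j=Q_0+\dots+Q_j$. The operator $K_f$ is tridiagonal with respect to the $Q_j$, and by \eqref{eq:HS}
\[
\norm{Q_{j+1}K_fQ_j}\leq\beta_j:=C\big(1+m(\Delta_j)+m(\Delta_{j+1})\big).
\]
By \eqref{eq:growth}, $\sum_{j\geq1}\beta_j/j^2<\infty$. As $\sum1/j=\infty$, the Cauchy--Schwarz inequality forces $\sum1/\beta_j=\infty$. If $K_f^*\Phi=\pm i\Phi$, then
\[
\norm{P_j\Phi}^2=|\operatorname{Im}\scalar{\Phi}{K_fP_j\Phi}|\leq\beta_j\norm{Q_j\Phi}\,\norm{Q_{j+1}\Phi}.
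\]
Hence $\sum_j\norm{P_j\Phi}^2/\beta_j\leq\norm{\Phi}^2$, which implies $\Phi=0$.
\end{proof}

\begin{lemma}\label{lem:lie}
Every element of $\mathfrak l$ is tangent to $G$.
\end{lemma}
\begin{proof}
Consider finite products $g(s)=\prod_j\exp(ic_js^{n_j}\overline{K_{f_j}})$, with $c_j$ and $f_j$ real and $n_j$ positive integers. They lie in $G$ by Lemma~\ref{lem:Kf}. Each $K_f$ preserves $\DD$ and the factors are unitary. So Taylor's formula, applied from right to left, shows that for $\Psi\in\DD$ the vector $g(s)\Psi$ has an asymptotic expansion as $s\to0$, given by the formal product of the exponential series. In particular, $X$ is tangent if some such formal product is $I+s^dX+O(s^{d+1})$ with $d\geq1$.

Suppose that $g$ and $h$ represent $X$ and $Y$ in this way, with orders $d$ and $d'$. Then $g(s)^{-1}$, $g(cs)$, $g(s^{d'})h(s^d)$ and $g(s)h(s)g(s)^{-1}h(s)^{-1}$ represent $-X$, $c^dX$, $X+Y$ and $[X,Y]$, respectively. The operators so represented form a real Lie algebra containing the generators of $\mathfrak l$.
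\end{proof}

Notice that essential self-adjointness of the commutators is not needed. We will locate bounded generators of $G$ by duality. Call $\rho$ \textbf{localised} if it is a trace class operator with $\rho=E_r\rho E_r$ for some $r$. If $X=\Op(F)$, then $\rho X$ and $X\rho$ extend to localised operators with the same trace. Define
\[
\ZZ=\{\rho\text{ localised}:\ \tr(\rho X)=0\text{ for all }X\in\mathfrak l\}.
\]
This complex vector space is invariant under adjoints, under conjugation by $e^{itH}$, and under $\rho\mapsto[\rho,K_f]$.

\begin{proposition}\label{prop:duality}
Let $T$ be a bounded self-adjoint operator with $\tr(\rho T)=0$ for all $\rho\in\ZZ$. Then $e^{itT}\in G$ for all $t$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:lie} it is enough to show that $iT|_\DD$ lies in the pointwise closure of $\mathfrak l$. By the Hahn--Banach theorem, we must check that $\ell(iT)=0$ whenever
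\[
\ell(X)=\re\sum_{j=1}^n\scalar{\Phi_j}{X\Psi_j},\qquad\Psi_j\in\DD,\quad\Phi_j\in\HH,
\]
vanishes on $\mathfrak l$. For real $h\in\mathcal S_0$ put
\[
\rho_h=\int h(t)\,e^{-itH}\Big(\sum_j\Psi_j\Phi_j^\dagger\Big)e^{itH}\,\dd t .
\]
If all $\Psi_j\in E_r\HH$ and $\supp\hat h\subset[-b,b]$, the spectral theorem gives $\rho_h=E_r\rho_hE_{r+b}$. So $\rho=\frac12(\rho_h-\rho_h^*)$ is localised. For $X\in\mathfrak l$, and also for $X=iT$, skew-symmetry gives
\[
\tr(\rho X)=\re\tr(\rho_hX)=\int h(t)\,\ell(e^{itH}Xe^{-itH})\,\dd t .
\]
This vanishes for $X\in\mathfrak l$. Thus $\rho\in\ZZ$, and the integral vanishes for $X=iT$ as well. Letting $h$ approach the Dirac mass at $0$ yields $\ell(iT)=0$.
\end{proof}

\section{Existence of Compact Generators}\label{sec:compact}

We give two constructions of a compact operator satisfying the hypothesis of Proposition~\ref{prop:duality}. The first applies to any control direction and uses single commutators. It rests on the following lemma, whose hypothesis says that $u$ is not mean-periodic in the sense of Schwartz \cite{Sch}. We denote by $\mathcal E'$ the convolution ring of compactly supported distributions on $\R$, which has no zero divisors.

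\begin{lemma}\label{lem:odd}
Let $u$ be a $\C^N$-valued distribution on $\R$ such that $\sigma*u\neq0$ for every non-zero $\sigma\in\mathcal E'$. There is a non-zero $\chi\in C_c^\infty(\R;\C^N)$ such that, for each $z\in\R$, the function $\chi(\cdot-z)+\chi(\cdot+z)$ is a locally uniform limit of functions $o*u$ with $o\in C_c^\infty(\R)$ odd.
\end{lemma}
\begin{proof}
Write $\sigma\cdot u=\sum_j\sigma_j*u_j$ for $\sigma\in(\mathcal E')^N$. The continuous linear functionals on $C^\infty(\R;\C^N)$ are the maps $v\mapsto(\sigma\cdot v)(0)$. Those that vanish on all the functions $o*u$ correspond to
\[
\mathcal M=\{\sigma\in(\mathcal E')^N:\ \sigma\cdot u\text{ is even}\}.
\]
This is a module over the subring $\mathcal R\subset\mathcal E'$ of even distributions. The $\mathcal R$-module $\mathcal E'$ has rank two. Indeed, $\delta$ and $\delta'$ are independent, and if $\alpha$ has even part $\alpha_+$ and odd part $\alpha_-$, then $\delta''*\alpha=\alpha_+''*\delta+\alpha_-'*\delta'$. Hence $(\mathcal E')^N$ has rank $2N$.

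Suppose that $\mathcal M$ also has rank $2N$. Then the quotient is a torsion module, so there is a non-zero $r\in\mathcal R$ with $re_j\in\mathcal M$ and $r'e_j\in\mathcal M$ for all coordinate vectors $e_j$. Both $r*u_j$ and its derivative are then even, so $r'*u=0$. Since $r'\neq0$, this contradicts the hypothesis.

Thus a maximal independent set $\sigma^1,\dots,\sigma^p$ in $\mathcal M$ has $p<2N$. The $\mathcal R$-linear map $(\mathcal E')^N\to\mathcal R^p$ that sends $\alpha$ to the even parts of $\sigma^1\cdot\alpha,\dots,\sigma^p\cdot\alpha$ has some $\alpha\neq0$ in its kernel. Each $\sigma\in\mathcal M$ becomes a combination of the $\sigma^j$ after multiplication by a non-zero element of $\mathcal R$. So $\sigma\cdot\alpha$ is odd for all $\sigma\in\mathcal M$. Let $\chi\neq0$ be the convolution of $\alpha$ with a non-zero even test function. Then $(\sigma\cdot\chi)(-z)+(\sigma\cdot\chi)(z)=0$ for all $\sigma\in\mathcal M$, and the Hahn--Banach theorem concludes the proof.
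\end{proof}

\begin{proposition}\label{prop:gaps}
If the spectrum of $H$ omits arbitrarily long intervals, there is a self-adjoint Hilbert--Schmidt operator $T\neq0$ with $e^{itT}\in G$ for all $t$.
\end{proposition}
\begin{proof}
The tempered matrix measure $u=B\mu B$ is non-zero and is supported in the spectrum of $H$. Suppose that $\sigma*u=0$ with $0\neq\sigma\in\mathcal E'$. Split $u=u_-+u_+$ at an omitted interval longer than the diameter of $\supp\sigma$. The distributions $\sigma*u_\pm$ have disjoint supports, so both vanish. Each $u_\pm$ is supported on a half-line, and taking Laplace transforms gives $u_\pm=0$, a contradiction. Hence Lemma~\ref{lem:odd} applies to $u$ and provides a matrix-valued function $\chi$.

Call a kernel $F$ null if $\tr(\rho\Op(F))=0$ for all $\rho\in\ZZ$. By \eqref{eq:HS} this property passes to locally uniform limits. By \eqref{eq:product}, the commutator $[K_f,K_g]$ has the null kernel
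\[
\int\Theta(x-z,z-y)\,\dd u(z),\qquad\Theta=\hat f\otimes\hat g-\hat g\otimes\hat f .
\]
Every antisymmetric $\Theta\in C_c(\R^2)$ is a uniform limit of combinations of such functions, with supports in a fixed compact set. So it also gives a null kernel. The choice $\Theta(p,q)=h(p+q)\,o(\frac{p-q}2)$, with $h,o\in C_c^\infty(\R)$ and $o$ odd, gives $h(x-y)\,(o*u)(\frac{x+y}2)$. Therefore all the kernels
\[
F_{h,z}(x,y)=h(x-y)\Big(\chi\big(\tfrac{x+y}2-z\big)+\chi\big(\tfrac{x+y}2+z\big)\Big)
\]
are null. They have compact support, so $\Op(F_{h,z})$ is Hilbert--Schmidt. If one of these operators is non-zero, Proposition~\ref{prop:duality} applies to its real or imaginary part and we are done.

Assume that they all vanish. Fix $\Phi,\Psi\in\DD$. Replacing these vectors by their spectral projections shows that $\scalar{\tilde\Phi(x)}{F_{h,z}(x,y)\tilde\Psi(y)}=0$ for $m\otimes m$-almost all $(x,y)$. By continuity the exceptional set can be taken independent of $h$ and $z$. Let $\supp\chi\subset[-b,b]$, choose $s$ with $\chi(s)\neq0$, and take $z=\frac{x+y}2-s$. We obtain
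\[
\scalar{\tilde\Phi(x)}{\chi(s)\tilde\Psi(y)}=0\quad\text{almost everywhere on }\{|x+y|>2b\}.
\]
Since $(H+i)\DD=\DD$ is dense, $\gamma\DD=W$, and we can choose $\Psi$ with $\eta=\chi(s)\gamma\Psi\neq0$. For $R$ large and every $\Phi\in\DD$ with $E_R\Phi=0$, integration in $x$ and $y$ gives $\scalar{(H+i)\Phi}{\eta}=\scalar{\gamma\Phi}{\eta}=0$. Hence $\eta=E_R\eta\in\dom H$, contradicting \eqref{eq:domains}.
\end{proof}

The second construction needs no gaps, but requires a direction of rank one. For a rank-one projection $P$, the identity $[P,[P,X]]=PX+XP-2PXP$ produces an anticommutator from commutators; this is the mechanism used for bounded controls in \cite[Lemma 2]{Lon}. Here the vector defining $P$ has infinite norm. We truncate it, and the growth condition \eqref{eq:growth} is just enough to make the error negligible.

\begin{proposition}\label{prop:rankone}
Suppose that $B=\eta\eta^\dagger$ with $\norm\eta=1$, and that $\supp\hat\mu_\eta$ generates a dense subgroup of $\R$. Then there is a self-adjoint operator $T$ of rank one with $e^{itT}\in G$ for all $t$.
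\end{proposition}
\begin{proof}
Identify $W$ with $\C$, so that $\mu=m=\mu_\eta$. Put
\[
w_R=(H-i)E_R\eta,\qquad M(R)=\norm{w_R}^2=\mu([-R,R]).
\]
For a localised operator $Y$, the number $\lambda(Y)=\scalar{w_R}{Yw_R}$ is independent of $R$ for $R$ large. Let $k_R$ be an even smooth function with values in $[0,1]$, equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. The symmetric operator $K^R=\Op(k_R(x-y))$ is one of the $K_f$. For $R\geq2r$ we have $E_rK^RE_r=w_rw_r^\dagger$. Hence $\lambda(Y)=\tr(YK^R)$ for large $R$, and $\lambda$ vanishes on $\ZZ$. The closed set
\[
\Sigma=\{\tau\in\R:\ \lambda(e^{-i\tau H}\rho)=0\text{ for all }\rho\in\ZZ\}
\]
therefore contains $0$. We claim that $\Sigma+\supp\hat\mu\subset\Sigma$.

Let $\tau\in\Sigma$, let $f\in\mathcal S_0$ with $\supp\hat f\subset[-b,b]$, and put $X=K_fe^{-i\tau H}=\Op(\hat f(x-y)e^{-i\tau y})$. For every $\rho\in\ZZ$,
\[
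\tr(\rho X)=\int f(t)\,\lambda\big(e^{-i\tau H}e^{-itH}\rho e^{itH}\big)\,\dd t=0 .
\]
Fix $\rho\in\ZZ$ and apply this identity to $[\rho,K^R]$ and to $[[\rho,K^R],K^R]$. For large $R$ we get
\begin{equation}\label{eq:double}
\lambda(X\rho)=\lambda(\rho X),\qquad
\tr\big((X\rho+\rho X)(K^R)^2\big)=2\tr(\rho K^RXK^R).
\end{equation}
Choose $r$ so that $Y=E_rYE_r$ for $Y=\rho,X\rho,\rho X$. Write
\[
K^RE_r=w_Rw_r^\dagger+Z_R .
\]
The kernel of $Z_R$ is bounded by $1$ and supported where $|y|\leq r$ and $||x|-R|\leq r+1$. Put $d=r+b+2$, let $Q$ be the spectral projection of the shell $\{R-d<|x|\leq R+d\}$, and let $\omega(R)=M(R+d)-M(R-d)$ be its mass. The ranges of $Z_R$, $XZ_R$ and $X^*Z_R$ lie in $Q\HH$. By \eqref{eq:HS}, with $C$ independent of $R$,
\[
\norm{Z_R}+\norm{Qw_R}\leq C\omega(R)^{1/2},\qquad\norm{QXQ}\leq C\omega(R).
\]
It follows that, in operator norm,
\[
E_r(K^R)^2E_r=M(R)\,w_rw_r^\dagger+O(\omega(R)),\qquad
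E_rK^RXK^RE_r=\scalar{w_R}{Xw_R}\,w_rw_r^\dagger+O(\omega(R)^2).
\]
Since $\tr(\rho\,w_rw_r^\dagger)=\lambda(\rho)=0$, Equation~\eqref{eq:double} becomes
\begin{equation}\label{eq:error}
M(R)\,\lambda(X\rho)=O\big(\omega(R)+\omega(R)^2\big).
\end{equation}

By \eqref{eq:growth}, $M(R)\to\infty$ and $M(R)=o(R^2)$. If $\omega(R)\geq c\sqrt{M(R)}$ held for some $c>0$ and all large $R$, then $\sqrt{M(R+d)}\geq\sqrt{M(R-d)}+c/3$ for large $R$, and $M$ would grow at least quadratically. So $\omega(R)^2/M(R)\to0$ along a sequence $R\to\infty$, and \eqref{eq:error} gives $\lambda(X\rho)=0$.

Let $\varphi(t)=\lambda(e^{-i(t+\tau)H}\rho)=\gamma_{t+\tau}\rho w_r$, a smooth function with bounded derivatives. From the kernel of $X$,
\[
0=\lambda(X\rho)=\int\widehat{f\varphi}(x)\,\dd\mu(x).
\]
As $\mathcal S_0$ is dense in the Schwartz space, $\varphi\hat\mu=0$. So $\varphi$ vanishes on $\supp\hat\mu$, which proves the claim.

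The set $\supp\hat\mu$ is symmetric and generates a dense subgroup, so $\Sigma=\R$. By the invariance of $\ZZ$, we have $\lambda(e^{-isH}\rho e^{itH})=0$ for all $s,t\in\R$ and $\rho\in\ZZ$. Integrating in $s$ and $t$ gives $\scalar{v}{\rho v}=0$ for every $v=(H-i)g(H)\eta$ with $g\in C_c^\infty(\R)$. Choose $g$ with $v\neq0$ and apply Proposition~\ref{prop:duality} to $T=vv^\dagger$.
\end{proof}

\section{Characterisation of Controllable Boundary Control Systems}\label{sec:main}

It remains to pass from one compact generator to the whole unitary group. The next lemma belongs to the theory of finitary Lie algebras, which were classified by Baranov and by Baranov and Strade \cite{Bar,BS}. We give a direct proof of the case that we need.

\begin{lemma}\label{lem:finitary}
Let $\mathfrak f$ be a real Lie algebra of skew-adjoint operators of finite rank, acting irreducibly on the infinite-dimensional space $\HH$. Suppose that no antiunitary operator commutes with $\mathfrak f$. Then there is a dense subspace $\mathcal V\subset\HH$ such that $\mathfrak{su}(\mathcal V_0)\subset\mathfrak f$ for every finite-dimensional $\mathcal V_0\subset\mathcal V$.
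\end{lemma}
\begin{proof}
Irreducibility implies that $\dim\mathfrak f=\infty$. We first show that $\mathfrak fv$ is infinite-dimensional for every $v\neq0$. Suppose not. The subalgebra $\mathfrak a=\{X\in\mathfrak f:Xv=0\}$ then has finite codimension, and it acts on $\mathfrak fv$ because $XZv=[X,Z]v$. The kernel $\mathfrak n$ of this action is an ideal of $\mathfrak a$ of finite codimension, so $\mathfrak n\neq0$. Moreover $[\mathfrak n,\mathfrak f]\subset\mathfrak a$.

Given $X\in\mathfrak n$ and $Z\in\mathfrak f$, let $\mathfrak f_0$ be the finite-dimensional Lie algebra that they generate. Write $Z=Z_0+Z_1$, with $Z_0\in\mathfrak a\cap\mathfrak f_0$ and $Z_1\in\mathfrak f_0$ orthogonal to $\mathfrak a\cap\mathfrak f_0$ for the Hilbert--Schmidt product. The map $\ad X$ is skew-symmetric and preserves $\mathfrak a\cap\mathfrak f_0$. Hence $[X,Z_1]$ is orthogonal to that subspace and also belongs to it, so it vanishes. Thus $[X,Z]=[X,Z_0]\in\mathfrak n$, and $\mathfrak n$ is an ideal of $\mathfrak f$. The common kernel of its elements is a proper closed invariant subspace containing $v$, a contradiction.

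Next let $\mathfrak f$ act on $\HH\oplus\overline\HH$ by $\tilde Z=Z\oplus\overline Z$, where $\overline\HH$ is the conjugate space. Let $\mathcal A$ be the complex algebra generated by the $\tilde Z$, without adjoining a unit. By hypothesis the two summands are inequivalent irreducible representations. By the double commutant theorem, $\mathcal A$ is weakly dense in $\mathcal B(\HH)\oplus\mathcal B(\overline\HH)$. Fix $Z\neq0$ in $\mathfrak f$ and a unit vector $e\in\ran Z$. The space $\tilde Z\mathcal A\tilde Z$ is finite-dimensional, hence weakly closed, so it contains $ee^\dagger\oplus0$. There is therefore a finite sum over non-empty words $j=(j_1,\dots,j_r)$ in elements of $\mathfrak f$ such that
\[
\sum_jc_jZ_{j_1}\cdots Z_{j_r}=ee^\dagger,\qquad\sum_j(-1)^rc_jZ_{j_r}\cdots Z_{j_1}=0 .
\]
The second identity is the adjoint of $\sum_j\overline{c_j}Z_{j_1}\cdots Z_{j_r}=0$.

Let $Q$ be the projection onto the span of the ranges of these finitely many operators, and let $\mathfrak L=\mathfrak f+i\mathfrak f$. If $X\in\mathfrak L$ and $QXQ=0$, then every term of an iterated commutator with factors on both sides of $X$ vanishes. Thus
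\[
\sum_jc_j\,\ad Z_{j_1}\cdots\ad Z_{j_r}(X)=ee^\dagger X\in\mathfrak L .
\]
Taking adjoints, $(X^*e)e^\dagger\in\mathfrak L$, where $X^*e\perp e$. The condition $QXQ=0$ has finite codimension, so by the first part the space
\[
\mathcal W=\{w\perp e:\ we^\dagger\in\mathfrak L\}
\]
is infinite-dimensional. Put $\mathcal V=\C e+\mathcal W$. Taking adjoints and commutators, we see that $\mathfrak L$ contains every traceless finite combination of operators $uv^\dagger$ with $u,v\in\mathcal V$.

Finally, let $Z\in\mathfrak f$ and $u\in\mathcal V$. Choose a unit vector $v\in\mathcal W$ orthogonal to $u$ and to $\ran Z$. Then
\[
\big[[Z,uv^\dagger],ve^\dagger\big]+\scalar{e}{Zu}(vv^\dagger-ee^\dagger)=\big(Zu-\scalar{e}{Zu}e\big)e^\dagger
\]
belongs to $\mathfrak L$, so $Zu\in\mathcal V$. Being invariant, $\mathcal V$ is dense.
\end{proof}

\begin{proposition}\label{prop:group}
Let $\CC$ be irreducible, and suppose that $e^{itT}\in G$ for all $t$, where $T\neq0$ is self-adjoint and Hilbert--Schmidt. Then $G=\U(\HH)$, or $\CC$ has an antiunitary symmetry. If $T$ has rank one, then $G=\U(\HH)$.
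\end{proposition}
\begin{proof}
Let $\mathfrak k$ be the set of skew-adjoint Hilbert--Schmidt operators $X$ with $e^{tX}\in G$ for all $t$. By the Lie product and commutator formulas it is a real Lie algebra, closed in the Hilbert--Schmidt norm. Let $\mathfrak f$ be the subalgebra of its elements of finite rank. Both are invariant under conjugation by $G$.

We claim that every non-zero subspace $\mathfrak s\subset\mathfrak k$ invariant under conjugation by $G$ acts irreducibly. Under the $C^*$-algebra of compact operators generated by $\mathfrak s$, the space $\HH$ is the orthogonal sum of a null space and of isotypic components of finite multiplicity \cite[\S1.4]{Arv}. The group $G$ permutes these subspaces. By continuity each flow $e^{-itH'}$, $H'\in\CC$, fixes each of them. As $\CC$ is irreducible, $\HH$ is a single isotypic component, and the commutant of $\mathfrak s$ is a full matrix algebra $M_n(\C)$.

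Each $H'\in\CC$ acts on this commutant by the automorphisms $Y\mapsto e^{itH'}Ye^{-itH'}$. Their generator $D$ satisfies
\[
\scalar{\Phi}{D(Y)\Psi}=i\scalar{S\Phi}{Y\Psi}-i\scalar{\Phi}{YS\Psi},\qquad\Phi,\Psi\in\dom S,
\]
so it does not depend on $H'$. It has the form $i[Y_0,\cdot]$ with $Y_0\in M_n(\C)$ Hermitian. If $n>1$, some non-trivial projection in $M_n(\C)$ commutes with $Y_0$ and hence with $G$, which is impossible. This proves the claim.

In particular $\mathfrak k$ is irreducible, so it contains a non-central element $X$. The bounded skew-adjoint map $\ad X$ on the Hilbert--Schmidt class has an orthonormal basis of eigenvectors. Its closed invariant subspace $\mathfrak k+i\mathfrak k$ thus contains some $Y\neq0$ with $[X,Y]=i\beta Y$ and $\beta\neq0$. The operator $Y$ only connects eigenvalues of $X$ at distance $|\beta|$, and one of any such pair has modulus at least $|\beta|/2$. Since $X$ is compact, $Y$ has finite rank. Hence $\mathfrak f\neq0$, and by the claim $\mathfrak f$ is irreducible.

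Suppose that an antiunitary $J$ commutes with $\mathfrak f$. Then so does $e^{-itH'}Je^{itH'}$ for $H'\in\CC$, and by Schur's lemma this operator equals $c(t)J$. The function $c$ is a continuous character, say $c(t)=e^{-ita}$. This gives $JH'J^{-1}=a-H'$, so $J$ is a symmetry. This case cannot occur if $T=\pm vv^\dagger$, because $J(ivv^\dagger)J^{-1}=-i(Jv)(Jv)^\dagger\neq ivv^\dagger$.

Otherwise Lemma~\ref{lem:finitary} applies, and $G$ contains $SU(\mathcal V_0)$ for every finite-dimensional subspace $\mathcal V_0$ of a dense subspace $\mathcal V$. Then $G$ maps any finite orthonormal family in $\mathcal V$ to any other of the same size. Being closed, $G=\U(\HH)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $S$ be a closed, densely defined, symmetric operator with equal non-zero deficiency indices, and let $\CC\subset\Ext(S)$ satisfy one of the following conditions:
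\begin{enumerate}[nosep]
\item[\textup{(O)}] $\CC$ has an interior point $H$.
\item[\textup{(F)}] $\CC$ is infinite, the deficiency indices are finite, and the spectrum of some self-adjoint extension of $S$ omits arbitrarily long intervals.
\end{enumerate}
Then $G(\CC)=\U(\HH)$ if and only if $\CC$ has no symmetry. In case \textup{(O)} this happens if and only if $S$ is simple and the boundary measures of $H$ have no common period.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:necessary}, a symmetry implies $G\neq\U(\HH)$.

Assume (O). If $S$ is not simple, then $\CC$ is not irreducible. If $S$ is simple and the boundary measures have a common period, Proposition~\ref{prop:clock} gives a clock. In both cases there is a unitary symmetry.

In the remaining case let $\CC_0\subset\CC$ consist of the members $H_B$ with $B$ of rank at most one. It contains $H$ and, for each $\eta\in\NN$, the extensions $H_{\varepsilon\eta\eta^\dagger}$ with $\varepsilon$ small. A projection commuting with $G(\CC_0)$ commutes with their Cayley transforms, and therefore with every $\eta\eta^\dagger$. It is thus scalar on $\NN$, and hence on $\HH$, since $\NN$ is cyclic. So $\CC_0$ is irreducible. Let $\eta$ be the vector given by Lemma~\ref{lem:period}, normalised. Then $\eta\eta^\dagger$ is a control direction of $\CC_0$ at $H$, and Propositions~\ref{prop:rankone} and~\ref{prop:group} give $G(\CC_0)=\U(\HH)$.

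Assume now (F), and that there is no symmetry. In particular $\CC$ is irreducible. Let $n=\dim\NN$. The space $\Ext(S)$ is homeomorphic to $U(n)$, so $\CC$ has an accumulation point $H\in\Ext(S)$. Choose $H_{B_k}\in\CC$ with $0\neq B_k\to0$. A subsequence of $B_k/\norm{B_k}$ converges, and its limit is a control direction at $H$.

If the spectrum of some extension omits $(c-\delta,c+\delta)$, then $\norm{(S-c)\Psi}\geq\delta\norm\Psi$ on $\dom S$. This domain has codimension $n$ in $\dom H$, so the spectral projection of $H$ on that interval has rank at most $n$. Hence the spectrum of $H$ also omits arbitrarily long intervals. Propositions~\ref{prop:gaps} and~\ref{prop:group} give $G=\U(\HH)$.
\end{proof}

\begin{corollary}\label{cor:main}
Assume \textup{(O)} or \textup{(F)}, and suppose that every member of $\CC$ has an orthonormal basis of eigenvectors. In case \textup{(O)} one may assume instead that the interior point $H$ has compact resolvent. Then:
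\begin{enumerate}[label=\textit{(\roman*)},nosep]
\item $\CC$ is simultaneously approximately controllable if and only if it has no symmetry.
\item In case \textup{(O)} this is also equivalent to approximate controllability.
\item If $S$ is semibounded, then approximate controllability, simultaneous approximate controllability and irreducibility are equivalent.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:recurrence}. Under the alternative hypothesis, apply the lemma to the family $\CC_0$ of the previous proof, whose members all have compact resolvent.

In case (O) we saw that $G\neq\U(\HH)$ implies the existence of a unitary symmetry. So (ii) follows from Proposition~\ref{prop:necessary}.

For (iii), irreducibility is necessary by Proposition~\ref{prop:necessary}, and it remains to see that it gives $G=\U(\HH)$. In case (F) all extensions are semibounded, so there are no clocks and no antiunitary symmetries. In case (O) irreducibility implies that $S$ is simple. A common period would then give $VSV^{-1}=S+a$ with $a>0$, which is impossible for a semibounded operator.
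\end{proof}

For finite deficiency indices, irreducibility can be tested on matrices.

\begin{proposition}\label{prop:test}
Let $\dim\NN<\infty$ and $H\in\CC$. Put $u_{H'}=\kappa(H)^{-1}\kappa(H')$, and let $\NN_0\subset\NN$ be the span of the ranges of the operators $u_{H'}-I$, $H'\in\CC$. Then $\CC$ is irreducible if and only if $\NN_0$ is cyclic for $H$ and the matrices $u_{H'}|_{\NN_0}$ and $P_{\NN_0}E(\Delta)|_{\NN_0}$, for $H'\in\CC$ and Borel sets $\Delta$, have no common non-trivial invariant subspace.
\end{proposition}
\begin{proof}
A projection commuting with $G$ preserves $\NN_0$, and its restriction commutes with these matrices. If both conditions hold, it is scalar on $\NN_0$ and hence on $\HH$.

Conversely, let $\CC$ be irreducible, so that $\NN_0\neq0$. Let $0\neq\NN_1\subset\NN_0$ be invariant under the matrices. Its cyclic subspace for $H$ is orthogonal to $\NN_0\ominus\NN_1$. It therefore reduces every $u_{H'}$ and is invariant under $G$. So it equals $\HH$, which shows that $\NN_1=\NN_0$ and that $\NN_0$ is cyclic.
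\end{proof}

\section{Examples}\label{sec:examples}

On a compact metric graph, the minimal operator $-\dd^2/\dd x^2+q$ with $q$ bounded and real is semibounded and has finite deficiency indices. All its self-adjoint extensions have compact resolvent. By Corollary~\ref{cor:main}, \emph{an infinite family of self-adjoint boundary conditions is approximately controllable if and only if it is irreducible}, and it is then simultaneously approximately controllable. The edge lengths are arbitrary, and the members of the family may have different form domains or describe different topologies. In the first four examples the two notions of controllability coincide, and we simply say controllable.

\begin{example}[Quasi-periodic conditions]
Let $H_\theta=-\dd^2/\dd x^2+q$ on $[0,l]$, with $\Psi(l)=e^{i\theta}\Psi(0)$ and $\Psi'(l)=e^{i\theta}\Psi'(0)$. The case $q=0$ is the system of \cite{BP}. \emph{For every bounded real $q$, every infinite set of phases $e^{i\theta}$ gives a controllable system.}

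Indeed, let $P$ be a projection commuting with these operators. It preserves the intersection of their domains, which is the minimal domain $\dom S$. So it commutes with $S$ and $S^*$, and induces an idempotent on the space $\dom S^*/\dom S=\C^2\oplus\C^2$ of Cauchy data at $0$ and $l$. This idempotent preserves the subspace $\{(v,e^{i\theta}v)\}$ for at least three phases, and so it has the form $p\oplus p$.

Since $P$ preserves $\ker(S^*+k^2)$, the matrix $p$ commutes with the transfer matrix at energy $-k^2$. After division by $k\sinh kl$, the latter tends to $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ as $k\to\infty$. The only idempotents commuting with this matrix are $0$ and $I$. Replacing $P$ by $I-P$ if necessary, let $p=0$. Then $P$ maps each eigenfunction of $H_\theta$ to a solution of the eigenvalue equation with zero Cauchy data. Hence $P=0$.
\end{example}

\begin{example}[One point interaction]
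Let $H$ be the Kirchhoff Laplacian on a compact metric graph, or the Dirichlet Laplacian on a bounded domain in $\R^d$, $d\leq3$. Fix a point $x_0$ of the graph or of the domain, and let $S$ be the restriction of $H$ to $\{\Psi(x_0)=0\}$. Its deficiency indices are $(1,1)$, and its self-adjoint extensions are the point interactions at $x_0$. By Proposition~\ref{prop:test}, \emph{an infinite set of coupling constants gives a controllable system if and only if no eigenfunction of $H$ vanishes at $x_0$.} For the Dirichlet interval $(0,1)$ this means that $x_0$ is irrational; the even sector for $x_0=1/2$ was treated in \cite{BLP2}. For $d=2,3$ the perturbations are not form bounded.
\end{example}

\begin{example}[Domains in any dimension]
Let $S$ be the minimal Laplacian on a bounded domain in $\R^d$. An eigenfunction in $\dom S$ would extend by zero to a compactly supported solution of the Helmholtz equation, so $S$ is simple. As $S$ is semibounded, Proposition~\ref{prop:clock} excludes a common period. Hence every neighbourhood of the Dirichlet Laplacian in $\Ext(S)$ is controllable. The boundary conditions used here are in general non-local.
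\end{example}

\begin{example}[First order operators]
Let $S=-i\,\dd/\dd x$, with minimal domain, on a disjoint union of intervals of lengths $l_1,\dots,l_n$. This operator is simple. \emph{The system $\Ext(S)$ is controllable if and only if some ratio $l_j/l_k$ is irrational.} Indeed, if all $al_j\in2\pi\Z$ for some $a>0$, multiplication by $e^{-iax}$ is a clock. Conversely, with periodic conditions on each interval, $0$ is an eigenvalue of multiplicity $n$. A clock forces $a$ to have the same multiplicity, so all $al_j\in2\pi\Z$.

The minimal Dirac operator $-i\sigma_3\,\dd/\dd x+m_0\sigma_1$ on $[0,l]$, with real constant mass $m_0$, is also simple. For $m_0=0$ it is unitarily equivalent to the previous operator with $l_1=l_2=l$, and it has a clock. For $m_0\neq0$ the periodic extension has spectrum $\{\pm(m_0^2+4\pi^2k^2/l^2)^{1/2}:k\in\Z\}$. Its positive part has strictly increasing gaps, so there is no clock. \emph{The system $\Ext(S)$ is therefore controllable if and only if $m_0\neq0$.}
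\end{example}

\begin{example}[The spectral condition in (F) is needed]\label{ex:sharp}
Consider $-i\,\dd/\dd x$ on two intervals with $l_1/l_2$ irrational. Let $\CC$ consist of the conditions $\Psi_j(0)=e^{i\theta_j}\Psi_{\pi(j)}(l_{\pi(j)})$, with arbitrary phases and $\pi$ a permutation of $\{1,2\}$. Each propagator rearranges pieces of the intervals and multiplies by phases. It preserves the distribution function of $|\Psi|$, so $\CC$ is not approximately controllable.

Nevertheless $\CC$ has no symmetry. A symmetry $V$ would commute with all operators $e^{itH}e^{-itH'}$, $H,H'\in\CC$. These include multiplication by the function equal to $i$ on the subinterval $(l_j-t,l_j)$ of the $j$-th interval and to $1$ elsewhere, for $0<t<l_j$. Thus $V$ is not antiunitary, and it is a multiplication operator. Equation~\eqref{eq:symmetry} for the periodic conditions gives $V=c_je^{-iax}$ on the $j$-th interval, with $al_j\in2\pi\Z$. Hence $a=0$, and the transposition gives $c_1=c_2$.
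\end{example}

\section{Conclusions}

For the families (O) and (F), symmetry is the only obstruction to generating the whole unitary group by changes of boundary conditions. For Hamiltonians with pure point spectrum this gives a necessary and sufficient condition for simultaneous approximate controllability. Resonances play no role, and the form domain may vary with the control.

Several questions are not settled here. We obtain no bound on the control time. In the presence of continuous spectrum, Theorem~\ref{thm:main} concerns the dynamical group and does not assert controllability with positive times only. The method needs an accumulation point and a control direction of finite rank, so it does not cover families of purely local boundary conditions in higher dimensions, nor finite families. In particular, we do not know whether every irreducible pair of boundary conditions on a compact graph is controllable.

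\end{document}
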